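# Randomized splitting criteria for decision trees in stationary data streams: an exponential gain from not choosing the best attribute

Claude

*Autonomous unpublished manuscript*

***Abstract*—Splitting criteria for online decision trees are designed to certify that the selected attribute is the best one. In this paper it is proved that this goal can be exponentially costly, and that criteria which abandon it have worst-case accuracy guarantees. First, a stream is constructed whose class is computed by a tree of depth $d$ with no repeated attribute. On this stream every online tree that splits on the empirically best attribute needs depth $2^{\Omega(d)}$. This holds for every stopping rule, for the three classical impurity measures and for their hybrids. Next, criteria which split on a good attribute of a random candidate set, as in random forests, are analyzed. For independent binary attributes with probabilities bounded away from 0 and 1, they learn every tree with no repeated attribute at depth $O(d^3)$, or at depth $O(d^5)$ if its leaves carry arbitrary class distributions. If the attribute probabilities are randomly perturbed, they learn every tree at depth polynomial in $d$ and in the largest number of attributes shared by two sibling subtrees. The resulting algorithm makes one pass, uses the usual sufficient statistics and never revises a split.**

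***Index Terms*—Data stream, decision trees, splitting criterion, attribute subsampling, Gini index, smoothed analysis**

## I. Introduction

This paper concerns the accuracy of decision trees induced from a stationary data stream. Each data element has $D$ attributes and belongs to one of $K$ classes. An online tree sorts the element down to a leaf and updates the class counts kept there for every attribute value. From the counts of the collected sample $S$ it computes a split measure $\Delta g_i(S)$ for each attribute $i$. This is the reduction of the information entropy, of the Gini index or of the misclassification error. A splitting criterion decides when the leaf is split and on which attribute.

In the Hoeffding tree of Domingos and Hulten [1], a leaf is split on the attribute with the highest split measure once its advantage over the second one exceeds

$$C\sqrt{\frac{\ln(1/\delta)}{n(S)}},\tag{1}$$

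where $n(S)$ is the size of $S$. The original justification of this rule was shown to be invalid in [2], and corrected bounds were derived in [2], [3]. Jaworski, Duda and Rutkowski [4] divided the possible guarantees into two types. A type-I criterion selects, with high probability, the attribute with the highest expected split measure. A type-II criterion selects the attribute which is best for the whole stream. They gave criteria of both types, as well as hybrids of the Gini index and the misclassification error. Tests that remain valid under continuous monitoring were proposed in [5].

Guarantees of these two types concern a single split and not the accuracy of the tree. In the experiments of [4] the most accurate tree used an unjustified constant $C$, half of the one in [1], and that paper closes by asking about other values of $C$. In [6] even splitting at fixed intervals ranked above the Hoeffding rule. Two questions arise. Does any choice of $C$, or any hybrid, guarantee that a simple concept is learned? If not, what should a splitting criterion guarantee?

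For static data, greedy trees are known to succeed under a weak learning assumption [7], for read-once DNF formulas and halfspaces [8], and for monotone concepts [9]. Brutzkus, Daniely and Malach [10] considered independent attributes with randomly perturbed probabilities. They proved that depth equal to the number of relevant attributes suffices. For a concept computed by a tree of depth $d$ this number can be $2^d-1$, and they conjectured that depth $O(d)$ is enough. Blanc, Lange, Qiao and Tan [11] refuted the conjecture, using concepts in which attributes are repeated exponentially many times. Finite-sample lower bounds for greedy trees were given in [12].

Random forests [13] and their stream version [14] choose each split from a random subset of the attributes. Evidence that this can reduce bias as well as variance is given in [15], [16]. An exhaustive search over several top attributes was analyzed in [17]. To the author's knowledge, no class of concepts was known on which subsampling always succeeds at polynomial depth while greedy splitting can need exponential depth.

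The main contributions of this paper are the following.

- The first question is answered in the negative (Theorem 1). There is a concept of depth $d$ with no repeated attribute on which every criterion that follows the empirically best attribute needs depth $2^{\Omega(d)}$.
- Type-III criteria, based on random candidate sets, are defined. For every concept of depth $d$ whose sibling subtrees share at most $k$ attributes, they bring all Gini gains below $\eta$ at depth polynomial in $k$, $d$ and $\ln(1/\eta)$ (Theorem 2). This is the main result.
- As a consequence, every concept with no repeated attribute is learned at depth polynomial in $d$ (Theorem 3). In the model of [10], every deterministic concept is learned at depth polynomial in $k$ and $d$ (Theorem 4). The number of relevant attributes is thus replaced by the number of shared ones.
- A one-pass algorithm and a bound on the number of data elements it needs are given (Corollaries 1 and 2).

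*Remark 1:* The results concern induction by impurity measures. For such concepts, learning algorithms of other kinds run in polynomial time under uniform or perturbed distributions [18], [19], whereas the sample bounds below are quasi-polynomial in $2^d$. The constants are not optimized and no experiments are reported. The phenomenon resembles one known in optimization, where gradient descent can need exponential time to pass saddle points although its perturbed version does not [20], [21].

The paper is organized as follows. Section II contains the lower bound and the analysis of type-III criteria. Section III describes the online algorithm. Section IV compares the criteria and examines the assumptions. Section V concludes the paper.

## II. Splitting criteria and their accuracy

The data elements $(X,Y)$ are independent and identically distributed. The attributes $X_1,\dots,X_D\in\{0,1\}$ are independent, with $p_i=\Pr(X_i=1)\in[\alpha,1-\alpha]$ for some $0<\alpha\le 1/2$. The *concept* $f(x)\in\mathbb R^K$ is the vector of class probabilities given $X=x$. It is *deterministic* if $x$ determines the class.

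The concept is computed by a tree $T$ of depth at most $d$, where $d\ge1$, and no attribute is repeated along a path of $T$. The tree has *overlap* at most $k$ if, for every node, at most $k$ attributes occur in both of its subtrees. A tree of overlap 0 is called *read-once*. Throughout, $h=(k+1)d$.

Nodes of the learned tree are called *cells*. A cell $\rho$ fixes the values of some attributes and leaves the others *free*. Expectation conditional on $\rho$ is denoted by $E_\rho$. The tree $T_\rho$ is obtained from $T$ by replacing each test of a fixed attribute with the corresponding branch. This increases neither the depth nor the overlap. For a free attribute $i$ let

$$\phi_i(x_i)=\frac{x_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad c_i=E_\rho[f\phi_i].$$

The function $\phi_i$ has mean 0 and variance 1, and $\alpha\le\phi_i^2\le1/\alpha$. Let $\partial_if=f|_{x_i=1}-f|_{x_i=0}$. The Gini gain of $i$ for the whole stream, called its *gain*, is

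$$G_i=\|c_i\|^2=p_i(1-p_i)\,\|E_\rho\,\partial_if\|^2\le1.\tag{2}$$

Fixed attributes are assigned gain 0. The quality of a cell is measured by

$$V(\rho)=E_\rho\|f-E_\rho f\|^2\le1 .$$

The *random branch* is the sequence of cells containing a test point $x$, drawn from the distribution of $X$ independently of the learner. By the law of total variance, $V$ is a supermartingale along this branch.

### A. Criteria that follow the leader

A *leader* in a leaf is the free attribute with the highest empirical Gini gain, information gain or accuracy gain (the reduction of misclassification error). Ties are resolved by a random order drawn once for the leaf. A *leader criterion* is any rule which splits a leaf on one of its three current leaders, at a moment chosen in an arbitrary way. As in [1], [4], new leaves start with empty statistics, splits are final, each element causes at most one split, and each leaf predicts one class.

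All single and hybrid criteria of [4] are leader criteria, for all values of $C$ and $\delta$ in (1). So are the Hoeffding rule with tie-breaking and splitting at fixed intervals.

**Theorem 1** (Lower bound for all leader criteria)**.** *For every sufficiently large $b$ there is a stream with two classes, $D=2^{\Theta(b)}$ attributes, $\alpha=1/32$ and a deterministic read-once concept of depth $d=7b+3$, with the following property. A constant classifier has error $1/4$. Every leader criterion gives expected error at least $1/4-o(1)$, as $b\to\infty$,*

*i) at all times, if the depth of the learned tree is kept below $2^b$;*

*ii) after any $n\le\exp(2^b/64)$ data elements, if the depth is not limited.*

*Proof:* As in [11], the concept is a variant of the addressing function.

*Step 1: the stream.* The tree starts with a complete tree of depth $b$ on *address* attributes. Each of its $2^b$ ends is followed by a *chain* of $b$ *link* attributes. Value 1 of a link leads to the next link or, after the last link, to the *decoy* attribute of the chain. Value 0 of a link leads to a complete tree of depth $5b+2$ on further address attributes, and each end of that tree is followed by a *payload* attribute. All these attributes are distinct. The class $Y\in\{0,1\}$ is the value of the decoy or payload that is reached.

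Value 1 has probability $1/2$ for addresses, $1/32$ for links and $3/4$ for decoys and payloads. For each of these three probabilities, $D_0+2^b$ *dummy* attributes outside the tree are added. The number $D_0$ is chosen below.

*Step 2: trapped cells.* A chain is *new* if neither its links nor its decoy are fixed. It is *closed* if one of its links is fixed to 0. It is *open* if its decoy is fixed, no link is fixed to 0 and some link is free. A cell is *trapped* if no address or payload is fixed, every chain is new, closed or open, at most one is open and at least one is new.

In a trapped cell put $a_i=E_\rho[Y\phi_i]$, so that $G_i=2a_i^2$. The decoy of a new chain has $a_i=\frac{\sqrt3}{4}2^{-6b}$, and a payload has at most a quarter of this value. The decoy of a closed chain has no effect on the class.

Given all addresses and links, the mean of $Y$ is $3/4$ unless the decoy of an open chain is reached. In that case it is $3/4+\beta$, where $\beta\in\{1/4,-3/4\}$. Hence, with no open chain, all addresses and links have $a_i=0$. If a chain is open, let $w\in[2^{-6b},2^{-b}]$ be the probability of reaching its decoy. Its free links have $|a_i|=\sqrt{31}\,|\beta|w$, addresses have $|a_i|\le|\beta|w$, and other links have $a_i=0$.

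Call *strong* the free links of the open chain or, if there is no open chain, the decoys of the new chains. Strong attributes have a common value $|a_i|=\gamma$, with $2^{-6b-2}\le\gamma\le6\cdot2^{-b}$. Since $\sqrt{3/31}<1/3$, every other attribute has $|a_i|\le\gamma/3$. The mean $m=E_\rho Y$ satisfies $|m-3/4|\le2^{-b}$.

*Step 3: leaders in a trapped cell.* Consider a trapped cell of depth less than $2^b$. It will be shown that, with probability at least $1-4^{-b}$, all its leaders at all sample sizes are strong or dummy. Fix a free attribute $j$ of the tree which is not strong, and a strong attribute $i$. Put $n_0=\lceil C_0b/\gamma^2\rceil$, where $C_0$ is a constant.

For $n\le n_0$, compare $j$ with $D_0$ free dummies that have the same probability of value 1. If $X_j$ were independent of $Y$, these attributes would be exchangeable. Then $j$ would come first among them, for some $n\le n_0$ and some split measure, with probability at most $3n_0/D_0$. The likelihood ratio of $n_0$ true pairs $(X_j,Y)$ with respect to such independent pairs has second moment

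$$\Big(1+\frac{a_j^2}{m(1-m)}\Big)^{n_0}\le e^{\gamma^2n_0}\le e^{C_0b+1}.$$

By the Cauchy–Schwarz inequality, $j$ is a leader for some $n\le n_0$ with probability at most

$$\big(3n_0e^{C_0b+1}/D_0\big)^{1/2}.\tag{3}$$

For $n>n_0$, consider the eight joint frequencies of $(X_i,Y)$ and $(X_j,Y)$. By Hoeffding's inequality they stay within $\tau\gamma$ of their probabilities for all $n>n_0$, except with probability

$$\sum_{n>n_0}16e^{-2n\tau^2\gamma^2}\le8\tau^{-2}\gamma^{-2}e^{-2\tau^2C_0b}.\tag{4}$$

Let $\hat a=\sqrt{\hat p(1-\hat p)}\,(\hat m_1-\hat m_0)$ be the empirical version of $a$, where $\hat m_0,\hat m_1$ are the frequencies of class 1 in the two children. These are Lipschitz functions of the joint frequencies while $\hat p\in[1/64,63/64]$. So, for a small absolute constant $\tau$ and large $b$, both attributes satisfy $|\hat a-a|\le\gamma/10$ and $\hat m_0,\hat m_1\in[0.6,0.9]$.

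The empirical Gini gain is $2\hat a^2$. By Taylor's theorem the empirical information gain, in nats, lies between $2\hat a^2$ and $6\hat a^2$. Since $6(1/3+1/10)^2<2(9/10)^2$, attribute $i$ beats $j$ for both measures. The accuracy gain of $j$ is 0. Thus $j$ leads for that measure only if it is first in the random order, which has probability at most $1/D_0$.

Choose first $C_0$ and then $D_0=2^{O(b)}$ so that (3), (4) and $1/D_0$ are each at most $2^{-9b-5}$. The tree has fewer than $2^{7b+3}$ attributes, so the claim follows from the union bound.

*Step 4: the error.* With probability at least $1-16^{-b}$, the test point has a zero link in every chain. For such a point, splitting a trapped cell on a strong or dummy attribute leads to a trapped cell, as long as the depth stays below $2^b$. Each cell collects fresh data. Hence all cells of depth less than $2^b$ on the random branch are trapped, except with probability $16^{-b}+2^{-b}$. In a trapped cell either prediction has error at least $1/4-2^{-b}$. This proves i).

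After $n$ elements there are at most $n+1$ leaves. Those of depth at least $2^b$ have total probability at most $(n+1)(31/32)^{2^b}=o(1)$. This proves ii). ∎

### B. Type-III criteria

In the above stream, a split on a decoy gives the address attributes a positive gain. The links receive a higher gain, and splitting on them erases this information. The following criteria do so only rarely.

**Definition 1.** *A type-III criterion with parameters $(M,\theta,\lambda)$, where $M$ is a positive integer and $0<\theta\le1$, works in rounds. At the start of a round in a leaf, every free attribute becomes a candidate independently with probability $1/M$. The round ends with a split on a candidate or with no split. If the highest gain of a candidate is at least $\lambda$, the leaf must be split on a candidate whose gain is at least $\theta$ times this highest gain.*

Within these limits the choice may depend on the data and on the past of the branch in any way. Rounds are counted along a branch, so their number bounds the depth. No attribute, including the best one, is selected in a round with probability above $1/M$.

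The analysis uses two properties of the concept.

**Lemma 1.** *a) There is a reflexive relation $\preceq$ on the attributes of $T$ such that each $j$ has at most $h$ attributes $i\preceq j$, and $\partial_if$ depends only on attributes comparable with $i$. In particular, fixing an attribute that is not comparable with $i$ does not change $G_i$.*

*b) Let $r$ be the attribute at the root of $T_\rho$, and let $v\ne r$ be free. Fixing $v$ to $x_v$ changes $c_r$ into*

$$c_r+\phi_v(x_v)\,c_{rv},\qquad c_{rv}=E_\rho[f\phi_r\phi_v].\tag{5}$$

*If $v$ does not occur in both subtrees of the root, then $\|c_{rv}\|^2\ge\alpha G_v$.*

*Proof:* a) Let the *anchor* of $i$ be the lowest node of $T$ whose subtree contains all tests of $i$. Write $i\preceq j$ if the anchor of $i$ is the anchor of $j$ or its ancestor. A node anchors only its own attribute and attributes occurring in both of its subtrees. This gives the bound $(k+1)d$.

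The concept is a sum of one term for each path of $T$, and only paths that test $i$ contribute to $\partial_if$. If such a path also tests $j$, then both anchors lie on it. The last claim follows from (2).

b) Formula (5) expands $E_\rho[f\phi_r\mid X_v]$ in the orthonormal basis $1,\phi_v$. Suppose that $v$ occurs at most in the branch $x_r=z$. The other branch contributes nothing to $c_v$ or to $c_{rv}$, so $c_{rv}=\phi_r(z)c_v$. ∎

Let $G_{(1)}\ge G_{(2)}\ge\dots$ be the gains in a cell, padded with zeros. A cell is *crowded* if $G_{(M)}\ge\lambda$.

**Theorem 2** (Decay of the gains under a type-III criterion)**.** *Let the concept have depth at most $d$ and overlap at most $k$. Consider a type-III criterion with $\lambda\le1/e$ and*

$$M\ge18hWL,\qquad\text{where}\quad W=\frac{75}{\alpha^3\theta^2},\quad L=\ln\frac1\lambda.\tag{6}$$

*Starting from any cell and after any history, the random branch reaches*

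*i) a cell that is not crowded, in at most $34WMd$ rounds in expectation;*

*ii) a cell in which all gains are below $\eta=e\lambda/(\theta\alpha^2)$, in at most $140M^2d/\alpha$ rounds in expectation.*

*Proof:* By (5), the vector $c_r$ performs a random walk whose steps are comparable with the coefficients of the selected attributes. Its gain therefore soon exceeds the former value of $G_{(M)}$. The root can then stay out of reach only if many other gains have grown too, and a potential function limits how often this happens.

*Step 1: the potential.* Call an attribute *shared* if it occurs in both subtrees of the root of $T_\rho$. Let $s(\rho)\le k$ be the number of shared attributes. Define $\Psi=\Phi+\Pi$, where

$$\Phi=\frac1M\sum_{j=M+1}^{2M}\ln\max\{G_{(j)},\lambda\},\qquad \Pi=-(16M+k)\operatorname{depth}(T_\rho)-s(\rho).$$

Then $\Phi\in[-L,0]$, and $\Phi=-L$ in every cell that is not crowded. The term $\Pi$ never decreases. It increases by at least $16M$ after a split on the root attribute, and by at least 1 after a split on a shared attribute. By (6), the values of $\Psi$ lie in an interval of length

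$$L+(16M+k)d+k\le17Md.\tag{7}$$

The rounds will be grouped into blocks. In each block, $r$ denotes the root attribute at its start, and $\mu=\max\{G_{(M)},\lambda\}$ is also evaluated at its start. The symbol $\Delta$ denotes the change over the block.

*Step 2: few of the high gains are disturbed.* Let $A$ be the set of attributes of positive gain among the $2M$ highest at the start of a block. An element of $A$ is *disturbed* once the block has split on an attribute comparable with it. Let $Z$ count the disturbed elements.

A split on $v$ disturbs at most $h$ elements $i\preceq v$. Moreover, each $i\in A$ has at most $h$ attributes $v\preceq i$, and each of them is selected with probability at most $1/M$. So the conditional expected increase of $Z$ in one round is at most $h+2M\cdot h/M=3h$.

Undisturbed gains are unchanged. Hence, for $j+Z\le2M$, the new $G_{(j)}$ is at least the old $G_{(j+Z)}$. All terms in the sum defining $\Phi$ lie in $[-L,0]$, and therefore

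$$\Delta\Phi\ge-LZ/M.\tag{8}$$

*Step 3: a high root gives progress.* Call the root *high* if $G_r\ge e\mu/\theta$. A high root is *hidden* if currently $G_{(2M)}\ge e\mu$, and *exposed* otherwise. At the start of the block $\Phi\le\ln\mu$. So if the root is hidden, then $\Phi$ has increased by at least 1.

If the root is exposed, suppose that in the next round $r$ is a candidate and no other attribute of gain at least $e\mu$ is. The selected attribute must have gain at least $\theta G_r\ge e\mu$, so it is $r$. This has probability at least

$$\frac1M\Big(1-\frac1M\Big)^{2M}\ge\frac1{16M}.$$

Thus the next round increases $\Pi$ by at least 1 in expectation.

*Step 4: blocks starting in a crowded cell.* Let $t^*\ge0$ be the first time at which $r$ has been fixed, or the root is high, or $Z>M/2$. The block ends at $t^*$, except that one round is appended if the root is then high and exposed.

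Before $t^*$, at least $M/2$ attributes have gain at least $\mu$. One of them is a candidate with probability at least $1-e^{-1/2}>0.39$. Some shared attribute is a candidate with probability at most $k/M<0.05$. So with probability at least $1/3$ the round is *good*, which means that it splits on an attribute $v$ that is not shared and has $G_v\ge\theta\mu$.

Put $B^2=e\mu/\theta$. Define $U=G_r$ before $t^*$, and $U=9B^2/\alpha^2$ from $t^*$ on. A round with no split leaves $U$ unchanged. Now condition on a split on $v$ before $t^*$, when $\|c_r\|<B$. There are two cases.

- If $v=r$, or if $v\ne r$ and $\|c_{rv}\|>2B/\sqrt\alpha$, then time $t^*$ is reached. In the latter situation (5) gives a new norm above $B$ for both values of $x_v$. So $U$ increases by at least $8B^2\ge\alpha\theta\mu$.
- Otherwise the new norm is at most $B+2B/\alpha\le3B/\alpha$, so the new $U$ is at least the new $G_r$. By (5), the expected increase of $U$ is at least $\|c_{rv}\|^2$. In a good round this is at least $\alpha\theta\mu$, by Lemma 1b).

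Hence $U\in[0,9B^2/\alpha^2]$ has drift at least $\alpha\theta\mu/3$ per round before $t^*$. Optional stopping gives

$$E\,t^*\le\frac{27e}{\alpha^3\theta^2}\le W-1 .$$

The block therefore has expected length at most $W$, and at its end $EZ\le3hW$.

Unless $Z>M/2$, at time $t^*$ the root has been fixed, is hidden or is exposed. Step 3, inequality (8), Markov's inequality and (6) give

$$E\,\Delta\Psi\ge1-\Pr(Z>M/2)-\frac{L\,EZ}{M}\ge1-\frac{9hWL}{M}\ge\frac12.\tag{9}$$

*Step 5: the remaining blocks.* Suppose that the cell is not crowded, but some attribute $v$ has $G_v\ge\eta$. Here $\mu=\lambda$. The block consists of one round, and a second one is appended if the root is then high and exposed. Since $\Phi$ starts at its minimum, $\Delta\Phi\ge0$ and $\Delta\Psi\ge0$.

Fewer than $M$ attributes have gain at least $\lambda$, and $\theta\eta\ge\lambda$. As in Step 3, the first round splits on $v$ with probability at least

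$$\frac1M\Big(1-\frac1M\Big)^M\ge\frac1{4M}.\tag{10}$$

If $v=r$ or $v$ is shared, this increases $\Pi$ by at least 1. Otherwise, one value of $x_v$ satisfies $\phi_v(x_v)\langle c_r,c_{rv}\rangle\ge0$, and it has probability at least $\alpha$. For this value, Lemma 1b) shows that the new gain of $r$ is at least $\alpha^2G_v\ge e\lambda/\theta$. The root is then high and Step 3 applies. In all cases

$$E\,\Delta\Psi\ge\frac{\alpha}{4M}.\tag{11}$$

*Step 6: summation.* Form blocks until one would start in a cell of the required kind. By (7), (9), (11) and optional stopping, the expected numbers of blocks from Steps 4 and 5 are at most $34Md$ and $68M^2d/\alpha$, respectively. Their conditional expected lengths are at most $W$ and 2. Part i) uses only the blocks of Step 4. Part ii) follows because $34WMd\le2M^2d$. ∎

Fix $\varepsilon\in(0,1/2]$ and put $\ell=\lceil\log_2(1/\varepsilon)\rceil$. Suppose that a set of cells is reached in at most $t_0$ rounds in expectation from every starting state. Applying Markov's inequality to $\ell$ consecutive periods gives

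$$\Pr\big(\text{the set is not reached in }\lceil2t_0\rceil\,\ell\text{ rounds}\big)\le\varepsilon.\tag{12}$$

Below, $\rho_H$ is the cell of the random branch after $H$ rounds.

### C. Read-once concepts

For read-once concepts, small gains imply that the cell is nearly homogeneous. No assumption on the shape of the tree, on its leaves or on $D$ is needed.

**Theorem 3** (Type-III criteria learn every read-once concept)**.** *There are $M$, $\lambda$ and $H$, depending only on $d,\alpha,\theta,\varepsilon$, such that every type-III criterion with parameters $(M,\theta,\lambda)$ gives $E\,V(\rho_H)\le2\varepsilon$ for every read-once concept of depth at most $d$. With constants depending only on $\alpha$ and $\theta$, one can take*

*a) in general, $\ln(1/\lambda)=O(d+\ell)$, $M=O(d(d+\ell))$ and $H=O(d^3(d+\ell)^2\ell)$;*

*b) for deterministic concepts, $\ln(1/\lambda)=O(d)$, $M=O(d^2)$ and $H=O(d^3\ell)$.*

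*Proof:* In both parts $M=\lceil18dWL\rceil$. Identify the nodes of $T_\rho$ with their attributes. Let $w_u$ be the probability of reaching node $u$, and let $m_{u0},m_{u1}$ be the means of $f$ in its two subtrees. Formula (2) and the law of total variance give

$$G_u=w_u^2\,p_u(1-p_u)\|m_{u1}-m_{u0}\|^2,\tag{13}$$

$$V(\rho)=\sum_uw_u\,p_u(1-p_u)\|m_{u1}-m_{u0}\|^2\le\sum_u\sqrt{G_u}.\tag{14}$$

a) Choose $\lambda$ so that $\eta=\varepsilon^24^{-d}$ in Theorem 2. By (14), a cell with all gains below $\eta$ has $V\le\varepsilon$. By (12), such a cell is reached within $H=\lceil280M^2d/\alpha\rceil\ell$ rounds, except with probability $\varepsilon$. The claim follows because $V$ is a supermartingale bounded by 1.

b) Take $\lambda=\theta\alpha^{2d}$. Call a node of $T_\rho$ *lowest* if each of its subtrees has leaves of a single class and the two classes differ. By (13), a lowest node has gain at least $\alpha^{2d}$. Define

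$$\Gamma=\sum_{u\text{ lowest}}2^{\operatorname{depth}(u)},$$

with the root at depth 0, and put $\Gamma=1/2$ if $f$ is constant in the cell. Then $1/2\le\Gamma\le4^{d-1}$.

After a split, each lowest node is a former lowest node or an ancestor of one, and different nodes correspond to different former ones. Depths do not increase. It follows that $\Gamma$ never increases and that a split on the root at least halves it. Moreover, a split on a lowest node $u$ reduces $\Gamma$ by at least $2^{\operatorname{depth}(u)-1}$.

Replace $\Pi$ by $-16M\log_2\Gamma$. The range of $\Psi$ is now at most $32Md$. Inequality (9) still holds, since it used only that $\Pi$ is nondecreasing and grows by $16M$ after a split on the root.

In a cell that is not crowded and where $f$ is not constant, let the block be a single round. As in (10), each lowest node is selected with probability at least $1/(4M)$. The expected relative decrease of $\Gamma$ is thus at least $1/(8M)$, and $E\,\Delta\Psi\ge2$.

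Consequently a cell with $V=0$ is reached in at most $64WMd$ rounds in expectation. Inequality (12) completes the proof. ∎

### D. Concepts with repeated attributes

When attributes are repeated, all gains can vanish although $f$ is not constant. An example is the parity of two unbiased attributes. As in [10], [19], such cancellations are removed by a random perturbation. The $p_i\in[\alpha,1-\alpha]$ are now drawn independently, after the concept is fixed, from distributions with densities at most $1/\sigma$. The next lemma is a version of the anti-concentration bound of Kalai and Teng [19].

**Lemma 2.** *Let $q$ be a nonzero multilinear polynomial of degree at most $d$ with integer coefficients. Then $\Pr\big(|q(p)|\le u^2(\sigma/8)^d\big)\le u$ for every $u>0$.*

*Proof:* For real $a\ne0$ and $a'$,

$$E|ap_i+a'|^{-1/2}\le\frac{|a|^{-1/2}}{\sigma}\int_{-\sigma/2}^{\sigma/2}|t|^{-1/2}\,dt=|a|^{-1/2}\sqrt{8/\sigma}.$$

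Condition on all variables outside a monomial of highest degree. The coefficient of this monomial remains a nonzero integer. Integrating its variables one at a time gives $E|q(p)|^{-1/2}\le(8/\sigma)^{d/2}$. Markov's inequality gives the claim. ∎

**Theorem 4** (Type-III criteria learn every concept of small overlap)**.** *There are $M$, $\lambda$ and $H$, depending only on $d,k,\alpha,\theta,\sigma,\varepsilon$, with the following property. For every deterministic concept of depth at most $d$ and overlap at most $k$, with probability at least $1-2\varepsilon$ over $p$, every type-III criterion with parameters $(M,\theta,\lambda)$ gives $E\,V(\rho_H)\le2\varepsilon$.*

*The numbers $M$, $H$ and $\ln(1/\lambda)$ are polynomial in $d$, $k$, $1/\alpha$, $1/\theta$, $\ln(1/\sigma)$ and $\ell$. For fixed $\alpha,\theta,\sigma,\varepsilon$ one has $H=O((k+1)^3d^4)$ and $\ln(1/\lambda)=O(dH)$.*

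*Proof:* Call a free attribute $i$ *relevant* in a cell if $\partial_if$ is not identically zero there. In that case some coordinate of $E_\rho\,\partial_if$ is a polynomial in $p$ to which Lemma 2 applies. Consider any fixed family of at most $F$ nonzero restrictions of the functions $\partial_if$. By (2), except with probability $\varepsilon$, all the corresponding gains are at least

$$\lambda(F)=\frac\alpha2\Big(\frac\varepsilon F\Big)^4\Big(\frac\sigma8\Big)^{2d}.$$

A single union bound over all cells of depth $H$ would make (6) circular, so two families are used. Define successively

$$\lambda_1=\lambda(2^d3^h),\qquad M=\lceil18hW\ln(1/\lambda_1)\rceil,\qquad H_1=\lceil68WMd\rceil\,\ell,$$

$$R=M+hH_1,\qquad H=H_1+\lceil2R+2M(1+\ln R)\rceil\,\ell,\qquad \lambda=\lambda\big(2^{(d+1)(H+1)}\big).$$

The first family consists of the nonzero restrictions of $\partial_if$ that fix only attributes $v\preceq i$. It has at most $2^d3^h$ members. The second consists of those that fix at most $H$ attributes of $T$, and it has at most $2^{(d+1)(H+1)}$ members. With probability at least $1-2\varepsilon$, their gains are at least $\lambda_1$ and $\lambda$, respectively. Fix such a vector $p$.

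Since $\lambda\le\lambda_1$, the criterion is also of type III with parameters $(M,\theta,\lambda_1)$. Apply Theorem 2i) and (12). Except with probability $\varepsilon$, within $H_1$ rounds the branch reaches a cell in which fewer than $M$ gains are at least $\lambda_1$.

In this cell at most $hH_1$ attributes $i$ satisfy $i\preceq v$ for some fixed attribute $v$. For any other relevant $i$, Lemma 1a) shows that the restriction of $\partial_if$ belongs to the first family, so $G_i\ge\lambda_1$. Hence the cell has at most $R$ relevant attributes.

Up to round $H$, every relevant attribute has gain at least $\lambda$ and every other attribute has gain 0. If $j$ relevant attributes remain, a round therefore splits on one of them with probability

$$1-(1-1/M)^j\ge\frac{j}{j+M}.$$

Their number never increases. So the expected number of further rounds, up to round $H$, in which it is positive is at most

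$$\sum_{j=1}^R(1+M/j)\le R+M(1+\ln R).$$

By the argument for (12), no relevant attribute remains after round $H$, except with an additional probability $\varepsilon$. Then $V(\rho_H)=0$.

For fixed $\alpha,\theta,\sigma,\varepsilon$ one has $\ln(1/\lambda_1)=O(h)$, $M=O(h^2)$ and $H=O(h^3d)$. ∎

## III. A general form of the randomized online decision tree

The algorithm has the structure of the online tree in [1], [4]. At the start of a round the leaf draws its candidates and resets their counts. Arriving elements update these counts, and the round is ended by the following criterion.

**Corollary 1** (Type-III splitting criterion based on the Gini index)**.** *Let a round last for*

$$N=\Big\lceil128\lambda^{-2}\ln\frac{2(D+1)}{\delta}\Big\rceil\tag{15}$$

*elements reaching the leaf. At its end, split on the candidate with the highest empirical Gini gain, provided that this gain is positive. Then, with probability at least $1-\delta$, the round satisfies Definition 1 with $\theta=1/2$.*

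*Proof:* The argument follows [3], [4]. Let $n_{iz}^y$ count the elements with $X_i=z$ and class $y$, and let $n_{iz}=\sum_yn^y_{iz}$. Put

$$g_i(S)=\frac1N\sum_{z,y}\frac{(n^y_{iz})^2}{n_{iz}}=\max_{q_0,q_1}\frac1N\sum_{(x,y)\in S}\big(2q_{x_i}(y)-\|q_{x_i}\|^2\big),$$

where $q_0,q_1$ are probability vectors and $0/0=0$. The empirical gain is $g_i(S)-g_0(S)$, where index 0 denotes a constant attribute.

Every term of the last sum lies in $[-1,1]$, so replacing one element changes $g_i(S)$ by at most $2/N$. McDiarmid's inequality [22] gives $\Pr(|g_i-Eg_i|>t)\le2e^{-Nt^2/2}$.

Given $n_{iz}>0$, the mean of $\sum_y(n^y_{iz})^2/n_{iz}$ is $n_{iz}\|m\|^2+1-\|m\|^2$, where $m$ is the class distribution of that child. So the bias of $g_i(S)$ is at most $2/N\le\lambda/8$.

Take $t=\lambda/8$. With probability at least $1-\delta$, all $g_i(S)$ are within $\lambda/4$ of their values for the whole stream. If the best candidate has gain $G\ge\lambda$, its empirical gain is then positive, and the selected candidate has gain at least $G-\lambda/2\ge G/2$. ∎

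Every branch stops growing after $H$ rounds. Its final leaf predicts the majority class of the next $\lceil1/\varepsilon\rceil$ elements that reach it.

**Corollary 2** (Number of data elements)**.** *Take $M,\lambda,H$ from Theorem 3 or 4 with $\theta=1/2$, and put $\delta=\varepsilon/H$ in (15). In the case of Theorem 4, let $p$ lie in the event described there. The learned tree has at most $2^H$ leaves. After*

$$n\ge\frac{HN+\lceil1/\varepsilon\rceil}{\varepsilon\,\alpha^H}\tag{16}$$

*data elements, its expected error exceeds the Bayes error by at most $5\sqrt\varepsilon$.*

*Proof:* Correct the decision in every round that violates Definition 1. This yields a type-III criterion, and it changes the random branch with probability at most $H\delta=\varepsilon$. Every cell has probability at least $\alpha^H$. By Markov's inequality, the branch is unfinished or unlabeled at time (16) with probability at most $\varepsilon$.

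Let $\hat m$ be the empirical class distribution in the final leaf of the corrected tree. Then

$$E\|f(x)-\hat m\|^2\le E\,V(\rho_H)+\varepsilon\le3\varepsilon .$$

The excess error of the majority class at $x$ is at most $\sqrt2\,\|f(x)-\hat m\|$. The total is therefore at most $\sqrt{6\varepsilon}+2\varepsilon\le5\sqrt\varepsilon$. ∎

## IV. Comparison of the criteria

### A. Leader criteria and type-III criteria

Table I collects the bounds for fixed $\alpha$ and $\sigma$ and a fixed small excess error.

TABLE I
RESOURCES FOR LEARNING CONCEPTS OF DEPTH $d$

| Criterion | Concepts | Depth of the learned tree | Data elements |
|---|---|---|---|
| any leader criterion | deterministic read-once, worst case | $2^{\Omega(d)}$ | $\exp(2^{\Omega(d)})$ |
| type III | all deterministic read-once | $O(d^3)$ | $2^{O(d^3)}\log D$ |
| type III | all read-once | $O(d^5)$ | $2^{O(d^5)}\log D$ |
| type III | all deterministic of overlap $k$, perturbed $p$ | $O((k+1)^3d^4)$ | $2^{O((k+1)^3d^5)}\log D$ |

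On the stream of Theorem 1, leader criteria need $\exp(D^{\Omega(1)})$ data elements, while the criterion of Corollary 1 needs $\exp(O(\log^3D))$.

Theorems 2–4 also cover the exact information gain $I_i$ for two classes. Let $m$ be the probability of one class in the cell, and put $\chi_i^2=G_i/(2m(1-m))$. Pinsker's inequality and the $\chi^2$ bound on relative entropy give $\alpha\chi_i^2\le I_i\le\chi_i^2$ in nats. So the candidate with the highest information gain satisfies Definition 1 with $\theta=\alpha$.

### B. The subsampling rate

Theorem 3b) selects the best attribute with probability of order $1/d^2$. A constant subsampling rate is not enough. Consider the stream of Theorem 1, and let the candidate with the highest exact gain always be selected.

Except with probability $2^b\cdot2^b\cdot32^{-b/2}=2^{-b/2}$, the test point has at most $b/2$ ones in every chain. Then every trapped cell of depth at most $2^{b-1}$ on its branch has at least $b/2$ strong attributes. A round misses all of them with probability at most $e^{-b/(2M)}$.

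Hence the branch stays trapped for $t\le2^{b-1}$ rounds, except with probability $te^{-b/(2M)}+2^{-b/2}$. Depth polynomial in $d$ therefore requires $M=\Omega(d/\log d)$.

### C. The overlap

The dependence on $k$ in Theorem 2 cannot be removed. Take unbiased attributes $u_0,\dots,u_b$ and $y_z$ for $z\in\{0,1\}^b$. Let the class be $y_z$, where $z_j=u_0\oplus u_j$. This simplified form of the concept in [11] has depth $b+2$ and overlap $k=2^b+b$.

Negating all $u_j$ preserves the class. So, while none of them is fixed, they all have gain 0, and each free $y_z$ has gain $4^{-b}/2$. Let $\lambda\le4^{-b}/2$. In each of the first $2^{b-1}$ rounds, the first split on some $u_j$ occurs with probability at most

$$\frac{b+1}{M}\Big(1-\frac1M\Big)^{2^{b-1}}\le(b+1)2^{1-b}.$$

For every $M$, the highest gain thus stays unchanged for $\Omega(k/\log k)$ rounds in expectation, although $d=O(\log k)$.

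## V. Conclusions

In this paper splitting criteria were judged by the accuracy of the whole tree. It was proved that no criterion which follows the empirical leader learns all read-once concepts at polynomial depth. Neither tuning the constant in (1) nor combining the classical impurity measures changes this. Type-III criteria use the same statistics and select the best attribute only rarely. They learn all these concepts at polynomial depth, and under perturbed attribute probabilities they learn all deterministic concepts of polynomial overlap.

Several questions remain open. For deterministic read-once concepts, the smallest $M$ giving polynomial depth lies between $\Omega(d/\log d)$ and $O(d^2)$, and the optimal depth is not determined. Theorem 1 uses exact attribute probabilities and was not extended to perturbations of constant size. Numerical and dependent attributes were not considered.
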